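\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\allowdisplaybreaks[3]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ren}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\CL}{C_{\mathrm{LSI}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
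\DeclareMathOperator{\dist}{dist}

\title{Sharp R\'enyi Bounds for Successive Moreau Envelopes:\\ An Exponential Gain over Fixed Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Langevin sampling from $\pi\propto e^{-f-g}$, where $f$ is smooth and the convex $G$-Lipschitz penalty $g$ is replaced by Moreau envelopes with a decreasing parameter. The known complexity bound for this scheme grows like $G^4$ and has the same leading term as the bound for a fixed envelope. We show that for polyhedral penalties the dependence on $G$ is polylogarithmic. If $f$ is strongly convex with condition number $\kappa$ and is normalized to share a minimizer with $g$, a geometric schedule reaches R\'enyi error $\epsilon$ in $\widetilde O(\kappa\Gamma^2/\epsilon)$ updates. The constant $\Gamma$ depends on the directions of the kinks of $g$, and not on their weights or positions. This gives $\widetilde O(\kappa d/\epsilon)$ for separable penalties and $\widetilde O(\kappa d^3/\epsilon)$ for total variation on any weighted graph. Both rates are optimal, up to logarithms, among monotone schedules whose step size equals the Moreau parameter. A version with $\kappa^2$ holds for nonconvex $f$ under a log-Sobolev inequality for $\pi$ alone. In contrast, on a planar target every fixed envelope needs $\Omega(G)$ updates even with varying step sizes, and $\Omega(G^2)$ with stable ones. Finally, two nearly parallel kinks defeat every stable schedule, so the dependence on $\Gamma^2$ cannot be removed.
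\end{abstract}

\tableofcontents

\section{Introduction}

Posterior distributions in sparse regression and imaging often have the form $\pi\propto e^{-V}$ on $\R^d$, with $V=f+g$, a smooth data term $f$, and a nonsmooth convex penalty $g$. To sample from $\pi$, one would like to simulate the Langevin diffusion
\begin{equation}\label{eq:LD}
dZ_t=-\nabla V(Z_t)\,dt+\sqrt2\,dB_t .
\end{equation}
A standard way around the nonsmoothness is to replace $g$ by its Moreau envelope $g_\lambda$. With $V_\lambda=f+g_\lambda$ and independent standard Gaussian vectors $\zeta_n$, this leads to
\begin{equation}\label{eq:scheme}
X_n=X_{n-1}-h_n\nabla V_{\lambda_n}(X_{n-1})+\sqrt{2h_n}\,\zeta_n,\qquad n=1,\dots,N .
\end{equation}
For constant $\lambda_n$ this is the Moreau--Yosida unadjusted Langevin algorithm (MYULA) of \citet{DMP}. \citet{DAZ} proposed to let $\lambda_n$ decrease, so that the target moves. A large Moreau parameter permits a large step, and they observed faster convergence in experiments.

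\citet{XZZ} proved a non-asymptotic R\'enyi bound for the moving scheme. For a $G$-Lipschitz penalty, and a log-Sobolev constant $\CL$ common to all the smoothed targets, its leading term is $d\CL^2G^4/\epsilon^2$. They obtained the same leading term for MYULA; the two bounds differ in where a logarithm of the initial error appears. This leaves open whether moving the envelope brings a substantial gain.

We show that the gain can be exponential, and that it lies in the dependence on $G$. This parameter measures stiffness. A strong penalty confines some directions to a width of order $1/G$ and leaves others at width of order one. A fixed envelope has to resolve the narrow directions for the whole time that the wide ones take to mix. A moving envelope can treat the wide directions first, with large steps, and then spend the same number of updates on each of $O(\log G)$ finer scales.

This plan has an obstacle. The width of a narrow direction may vary along a wide one, which produces an entropic force of the kind familiar from stiff molecular models \citep{Fixman}. A coarse envelope does not see this force, and the later steps are too small to repair the damage. We prove that the obstacle is real, and that it is controlled by a constant $\Gamma$ which depends only on the directions in which $g$ bends.

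\paragraph{Contributions.} The paper proves the following.
\begin{itemize}[leftmargin=*]
\item \emph{Complexity polylogarithmic in $G$.} For strongly convex $f$, a geometric schedule with $h_n=\lambda_n$ needs $\widetilde O(\kappa\Gamma^2/\epsilon)$ updates in R\'enyi divergence of any fixed order (Theorem~\ref{thm:sc}, with the normalization of Remark~\ref{rem:b}). Theorem~\ref{thm:lsi} gives $\widetilde O(\kappa^2\Gamma^2/\epsilon)$ under a log-Sobolev inequality (LSI), and assumes nothing about the smoothed targets. One may take $\Gamma^2=d$ for separable penalties and $\Gamma^2=\frac43d^3$ for total variation on weighted graphs, and $\Gamma$ is finite for every polyhedral penalty (Proposition~\ref{prop:traps}). For $g=\gamma\|x\|_1$ and $f$ of unit curvature, the bound improves from $\gamma^4d^3/\epsilon^2$ to $(d/\epsilon)\log^3(2\gamma d/\epsilon)$ for $\gamma\ge1$.

\item \emph{An exponential separation.} There is a planar target on which the moving envelope needs $O(\log^3G)$ updates. Every fixed envelope needs $\Omega(G)$ updates, even with varying step sizes, and $\Omega(G^2)$ under the usual stability condition (Theorem~\ref{thm:fixed}).

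\item \emph{Sharpness.} The rates $\kappa d/\epsilon$ and $\kappa d^3/\epsilon$ are optimal in all three parameters, up to logarithms, among monotone schedules with $h_n=\lambda_n$ (Theorem~\ref{thm:sharp}). For a generalized lasso in $\R^3$, every schedule with $h_n\le\lambda_n$, monotone or not, needs $\Omega(\Gamma^2)$ updates (Theorem~\ref{thm:nogo}).
\end{itemize}

\paragraph{Related work}
For smooth potentials, R\'enyi guarantees for Langevin Monte Carlo are due to \citet{VW} and \citet{CELSZ}. The latter obtain $\widetilde O(\kappa^2d/\epsilon)$ under an LSI, and Theorem~\ref{thm:lsi} shows that a separable penalty of any strength costs only logarithms on top of this rate. Moving targets are analyzed in KL divergence by \citet{HZ} and in R\'enyi divergence by \citet{XZZ}. For Gaussian targets, \citet{PBM} show that diffusion-based sampling removes the dependence on conditioning.

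For a fixed envelope, \citet{XZa,XZb,XZc} successively improved the dependence on the accuracy. The last of these papers reaches Wasserstein error $\varepsilon$ in $\widetilde O(1/\varepsilon)$ updates, with a coefficient that contains $G^4$. Since $\varepsilon$ corresponds to $\sqrt\epsilon$, this is a better accuracy exponent than ours when $G$ is held fixed. The bounds for proximal gradient Langevin algorithms \citep{DMM,SR} and for the high-accuracy sampler of \citet{FYC} are also polynomial in the size of the subgradients of $g$. That dependence can be avoided by other means. \citet{LST} and \citet{LC} assume an oracle that samples from $e^{-g}$ times a Gaussian, and general log-concave samplers estimate a covariance matrix and change coordinates \citep{LV}. Our results concern the recursion \eqref{eq:scheme}, which uses one gradient and one proximal evaluation per update, with no acceptance step and no preconditioner. We know of no earlier bound for it that is polylogarithmic in $G$.

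The proof combines three existing ideas. Our invariant convex sets are versions of the sets by which \citet{DI} prove Lipschitz continuity of the Skorokhod map on polyhedra; see also \citet{KV}. \citet{ZL} made that constant explicit and applied it to projected Langevin algorithms in Wasserstein distance. We bound the increments of the diffusion by the forward--backward martingale decomposition of \citet{LZ}. We convert a pathwise bound into a divergence bound through coupling by change of measure \citep{ATW}, as in the shifted composition method of \citet{AC}. The new step is a comparison between the proximal update and the diffusion, with an invariant set that shrinks together with $\lambda_n$, whose cost at each scale does not involve $G$.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, and $a\lesssim b$ if $a\le cb$ for a universal constant $c$. The notation $\widetilde O$ hides powers of logarithms of the problem parameters, including $G$ and the initial error. The law of $X_n$ is $\mu_n$, and $(P_t)$ is the semigroup of \eqref{eq:LD}.

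\paragraph{R\'enyi divergence.}
For $q>1$, let $\Ren_q(\mu\|\nu)=\frac1{q-1}\log\int(d\mu/d\nu)^q\,d\nu$. This quantity is nondecreasing in $q$, dominates $\mathrm{KL}(\mu\|\nu)$, satisfies the data-processing inequality, and is jointly lower semicontinuous under weak convergence \citep{EH}. For $q\ge2$, the Cauchy--Schwarz inequality gives the weak triangle inequality
\begin{equation}\label{eq:tri}
\Ren_q(\mu\|\pi)\le\tfrac32\Ren_{2q}(\mu\|\nu)+\Ren_{2q-1}(\nu\|\pi).
\end{equation}

\paragraph{Log-Sobolev inequality.}
We normalize the LSI as $\operatorname{Ent}_\pi(\varphi^2)\le2C\,\E_\pi\|\nabla\varphi\|^2$. It implies $\Ren_2(\mu P_t\|\pi)\le e^{-t/C}\Ren_2(\mu\|\pi)$ \citep{VW}. By hypercontractivity \citep{BGL}, it also implies $\Ren_r(\mu P_t\|\pi)\le\Ren_2(\mu\|\pi)$ for $2\le r\le1+e^{2t/C}$. Applying one after the other, for $q\ge2$,
\begin{equation}\label{eq:hyper}
\Ren_{2q-1}(\mu P_t\|\pi)\le\tfrac14\Ren_2(\mu\|\pi)\qquad\text{whenever } t\ge\tfrac C2\log(32q).
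\end{equation}

\paragraph{Moreau envelope and proximal mapping.}
The envelope is $g_\lambda(x)=\min_y\{g(y)+\|x-y\|^2/(2\lambda)\}$, and $\prox_{\lambda g}(x)$ is the minimizer. The gradient $\nabla g_\lambda(x)=(x-\prox_{\lambda g}(x))/\lambda$ is a subgradient of $g$ at $\prox_{\lambda g}(x)$. If $g$ is the support function of a compact convex set, then $\nabla g_\lambda(x)$ is the projection of $x/\lambda$ onto that set.

\paragraph{Aligned penalties and traps.}
Let $\cA$ be a finite set of nonzero vectors. A convex function $g$ is \emph{$\cA$-aligned} if its distributional Hessian is $\sum_{a\in\cA}\mathsf m_a\,aa^\top$ for some nonnegative measures $\mathsf m_a$. Any sum $\sum_{a\in\cA}g_a(\ip ax)$ of convex functions is aligned. So is any polyhedral convex function whose affine pieces meet along hyperplanes with normals in $\cA$. Alignment is preserved by sums, positive multiples, translations, linear terms and mollification. If $g$ is aligned and $C^2$, integrating the Hessian along a segment gives
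\begin{equation}\label{eq:aligned}
\nabla g(y)-\nabla g(z)=\sum_{a\in\cA}c_a\ip a{y-z}\,a,\qquad c_a=c_a(y,z)\ge0 .
\end{equation}
A \emph{trap} for $\cA$ is a compact convex set $\cK\supseteq[-1,1]^d$ with the following property: for every $p\in\cK$, every outer normal $\nu$ of $\cK$ at $p$, and every $a\in\cA\cup(-\cA)$,
\begin{equation}\label{eq:trap}
\ip a\nu>0\quad\Longrightarrow\quad\ip ap\ge\|a\|_1 .
\end{equation}
Its \emph{radius} is $\max_{p\in\cK}\|p\|$, which is at least $\sqrt d$.

\section{Main Results}\label{sec:main}

Throughout this section, $e^{-V}$ is integrable and the following hold.
\begin{itemize}[leftmargin=*]
\item The gradient $\nabla f$ is $L$-Lipschitz.
\item The function $g$ is convex, $G$-Lipschitz and $\cA$-aligned, and $\cA$ has a trap $\cK$ of radius at most $\Gamma$.
\end{itemize}
Algorithm~\ref{alg} is \eqref{eq:scheme} with a geometric schedule and $h_n=\lambda_n$. We call one run a \emph{sweep} and denote its Markov kernel by $Q$.

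\begin{algorithm}[htbp]
\caption{One sweep of geometrically decreasing Moreau envelopes}\label{alg}
\begin{algorithmic}[1]
\Require Initial point $X_0$, time horizon $T>0$, positive integers $\ell$ and $1/\theta$
\State $N\gets\ell/\theta$
\For{$n=1$ to $N$}
\State $h_n\gets T\theta(1-\theta)^{n-1}$
\State $X_n\gets\prox_{h_ng}(X_{n-1})-h_n\nabla f(X_{n-1})+\sqrt{2h_n}\,\zeta_n$ \Comment{$\zeta_n\sim\mathcal N(0,I_d)$}
\EndFor
\State \Return $X_N$
\end{algorithmic}
\end{algorithm}

In the next two theorems, $q\ge2$ and $\epsilon\in(0,1]$. The constants $c_1,c_2$ are universal: first $c_1$ is chosen large, and then $c_2$ is chosen large in terms of $c_1$.

\begin{theorem}[Strongly convex case]\label{thm:sc}
Let $f$ be $m$-strongly convex. Put $\kappa=L/m$, $x_*=\arg\min V$ and $b=\|\nabla f(x_*)\|$. Run one sweep from a point $x_0$ with
\[
\ell=\Bigl\lceil c_2\log\frac{q\Gamma(\kappa+G^2/m+m\|x_0-x_*\|^2)}{\epsilon}\Bigr\rceil,\qquad
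T=\frac\ell m,\qquad
\frac1\theta=\Bigl\lceil c_1\Bigl(\frac{q^2\kappa\Gamma^2\ell^2}{\epsilon}+\frac{b^2\ell}{m}\Bigr)\Bigr\rceil .
\]
Then $\Ren_q(\mu_N\|\pi)\le\epsilon$, and the number of updates is
\[
N\lesssim\frac{q^2\kappa\Gamma^2}{\epsilon}\,\ell^3+\frac{b^2}{m}\,\ell^2 .
\]
\end{theorem}

\begin{theorem}[Log-Sobolev case]\label{thm:lsi}
Let $\pi$ satisfy an LSI with constant $\CL$, put $\kappa=1+L\CL$, and let $\sigma$ satisfy $\E_\pi\exp(\|\nabla f\|^2/\sigma^2)\le2$. Take $T=2\CL\log(32q)$ and
\[
\ell=\Bigl\lceil c_2\log\frac{q\Gamma(1+LT+G^2T+\sigma^2T)}{\epsilon}\Bigr\rceil,\qquad
\frac1\theta=\Bigl\lceil c_1\Bigl(\frac{q^2\Gamma^2\ell(\ell+L^2T^2)}{\epsilon}+\sigma^2T\Bigr)\Bigr\rceil .
\]
Then every probability measure $\mu$ satisfies
\begin{equation}\label{eq:sweep}
\Ren_q(\mu Q\|\pi)\le\tfrac12\Ren_2(\mu\|\pi)+\tfrac\epsilon4 .
\end{equation}
Consequently, $\lceil\log_2(2+2\Ren_2(\mu_0\|\pi)/\epsilon)\rceil$ sweeps give $\Ren_q$-error at most $\epsilon$. They use
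\[
\widetilde O\Bigl(\frac{q^2\kappa^2\Gamma^2}{\epsilon}+\CL\sigma^2\Bigr)
\]
updates. One can choose $\sigma$ so that $\CL\sigma^2\lesssim\kappa^2d+\CL b^2$, where now $b=\|\E_\pi\nabla f\|$.
\end{theorem}

\begin{remark}[The term $b$]\label{rem:b}
The number $b$ reflects how $V$ is split, and it does not grow with the weight of a penalty. In Theorem~\ref{thm:sc}, if $g$ is minimized at the origin, then $f(x_*)\le f(0)$ and so $b^2\le2L(f(0)-\min f)$. It can also be removed by moving a linear term from $f$ to $g$, as in \citet{LST}. Replacing $(f,g)$ by $(f-\ip w\cdot,\,g+\ip w\cdot)$ leaves $\pi$ and $\cA$ unchanged and turns the proximal map into $x\mapsto\prox_{\lambda g}(x-\lambda w)$. The choice $w=\nabla f(x_*)$ gives $b=0$. In Theorem~\ref{thm:lsi}, the choice $w=\nabla f(x_0)$, for any $x_0$ within distance $O(\sqrt{\CL d})$ of the mean of $\pi$, gives $\CL b^2\lesssim\kappa^2d$.
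\end{remark}

\subsection{Tracking the unsmoothed diffusion}

We do not compare $X_n$ with the smoothed targets $e^{-V_{\lambda_n}}$. We compare it with the diffusion \eqref{eq:LD} for $V$ itself. In this subsection $g$ is $C^2$ with bounded Hessian, so that this diffusion is classical and reversible. No estimate depends on the size of the Hessian, and the assumption is removed in Section~\ref{sec:conv}. We also assume
\begin{equation}\label{eq:S}
\begin{gathered}
\E_\pi e^{\|\nabla f\|^2/\sigma^2}\le4,\qquad \theta\le\tfrac1{10},\qquad Lh_1\le\tfrac1{10},\qquad\sigma^2h_1\le1,\\
\ell\ge12\log\Lambda,\qquad\text{where }\Lambda=\Gamma(1+LT+G^2T)/\theta .
\end{gathered}
\end{equation}
Since $d\le\Gamma^2$, this implies $\log(Nd)\le\ell$. Write $t_n=h_1+\dots+h_n$ and $I_n=[t_{n-1},t_n]$, and note that $T/2\le t_N\le T$.

\begin{theorem}[Tracking bound]\label{thm:track}
Assume \eqref{eq:S} and put $\mathcal E=\theta\Gamma^2(\ell+L^2T^2)$. There is a universal $c_0$ such that, if $r\ge2$ and $c_0r^2\mathcal E\le1$, then for every $\mu$,
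\[
\Ren_r(\mu Q\|\mu P_{t_N})\le c_0\,r\,\mathcal E\,\bigl(\ell+\Ren_2(\mu\|\pi)\bigr).
\]
\end{theorem}

This statement needs neither convexity of $f$ nor a functional inequality, and $G$ enters only through the logarithm $\ell$. Its core is the following deterministic lemma, which says that the nonsmooth part of an update never increases the distance from the error to a dilate of the trap.

\begin{lemma}[One update]\label{lem:step}
Let $(z_s)_{s\in I}$ be a continuous path on a compact interval, and let $\overline{\nabla V}$, $\overline{\nabla f}$, $\overline{\nabla g}$ be the time averages of the gradients along it. Let $z\in\R^d$ and $h,\delta>0$ satisfy
\begin{equation}\label{eq:delta}
\sup_{s\in I}\|z-z_s\|_\infty+h\|\overline{\nabla V}\|_\infty+h\|\overline{\nabla f}\|_\infty\le\delta .
\end{equation}
For $u\in\R^d$, set $x=z+u+h\overline{\nabla V}$ and $u'=x-h\nabla V_h(x)-z$. Then $D=\dist(u,\delta\cK)$ and $D'=\dist(u',\delta\cK)$ satisfy
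\begin{equation}\label{eq:step1}
D'\le(1+hL)D+2hL\Gamma\delta .
\end{equation}
If $f$ is $m$-strongly convex and $hL\le\frac12$, then also
\begin{equation}\label{eq:step2}
D'^2\le(1-hm)D^2+4hL\Gamma^2\delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $y=\prox_{hg}(x)=x-h\nabla g(y)$ and $u^+=u-h(\nabla g(y)-\overline{\nabla g})$. Substituting the definition of $x$ gives
\[
y=z+u^++h\overline{\nabla f},\qquad u'=u^+-h(\nabla f(x)-\overline{\nabla f}).
\]
In particular, $y-z_s=u^++e_s$ with $\|e_s\|_\infty\le\delta$. Write $u=p+\nu$ and $u^+=p^++\nu^+$, where $p$ and $p^+$ are the projections onto $\delta\cK$. Then $\nu^+$ is an outer normal of $\delta\cK$ at $p^+$. Since $|\ip a{e_s}|\le\delta\|a\|_1$, property \eqref{eq:trap} gives $\ip a{\nu^+}\ip a{p^++e_s}\ge0$ for every $a\in\cA$. By \eqref{eq:aligned},
\[
\ip{\nu^+}{\nabla g(y)-\nabla g(z_s)}=\sum_ac_a\ip a{\nu^+}\ip a{\nu^++p^++e_s}\ge0 .
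\]
Averaging over $s$ yields $\ip{\nu^+}{u-u^+}\ge0$. Also $\ip{\nu^+}{p-p^+}\le0$. Hence $\ip{\nu^+}{\nu-\nu^+}\ge0$, that is,
\begin{equation}\label{eq:firm}
\|\nu^+\|^2+\|\nu-\nu^+\|^2\le\|\nu\|^2=D^2 .
\end{equation}

Next, $D'\le\|u'-p^+\|\le\sup_s\|\nu^+-h(\nabla f(x)-\nabla f(z_s))\|$. Fix $s$. We have $x-z_s=\nu+e$, where $e=p+z-z_s+h\overline{\nabla V}$ has norm at most $2\Gamma\delta$. Together with \eqref{eq:firm}, this proves \eqref{eq:step1}.

If $f$ is strongly convex, then $\nabla f(x)-\nabla f(z_s)=A(\nu+e)$ for a symmetric matrix with $mI\preceq A\preceq LI$. (If $f$ is not $C^2$, mollify and take a limit of such matrices.) With $w=\nu+e$,
\begin{align}
\|\nu^+-hAw\|^2
&=\|\nu^+\|^2-2h\ip\nu{Aw}+2h\ip{\nu-\nu^+}{Aw}+h^2\|Aw\|^2\notag\\
&\le\|\nu^+\|^2+\|\nu-\nu^+\|^2-2h\ip\nu{Aw}+h\ip w{Aw}\notag\\
&\le\|\nu^+\|^2+\|\nu-\nu^+\|^2-hm\|\nu\|^2+h\ip e{Ae}.\label{eq:algebra}
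\end{align}
The second line uses Young's inequality and $2h^2\|Aw\|^2\le h\ip w{Aw}$. The third uses the identity $\ip w{Aw}-2\ip\nu{Aw}=\ip e{Ae}-\ip\nu{A\nu}$. Now \eqref{eq:firm} gives \eqref{eq:step2}.
\end{proof}

Condition \eqref{eq:delta} involves only the reference path. For the diffusion $Z$, it holds with $\delta$ of order $\sqrt h$ up to logarithms, however large the drift is. Define $J_n=\int_{I_n}\nabla V(Z_s)\,ds$ and
\[
M=1+\max_{n\le N}\biggl\{\frac{\sup_{s,s'\in I_n}\|Z_s-Z_{s'}\|_\infty+\|J_n\|_\infty}{\sqrt{h_n}}
+\Bigl(\frac1{\sigma^2h_n}\int_{I_n}\|\nabla f(Z_s)\|^2ds\Bigr)^{1/2}\biggr\}.
\]

\begin{lemma}\label{lem:M}
There is a universal $c$ such that, if $Z_0\sim\mu$ and $0\le\alpha\le1/c$, then
\[
\log\E e^{\alpha M^2}\le c\alpha\bigl(\ell+\Ren_2(\mu\|\pi)\bigr).
\]
\end{lemma}

\begin{proof}
First let $\mu=\pi$. By reversibility, $(Z_{t_N-s})_s$ solves \eqref{eq:LD} with some Brownian motion $\hat B$. Thus, for $s<s'$,
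\begin{align*}
Z_{s'}-Z_s+\int_s^{s'}\nabla V(Z_t)\,dt&=\sqrt2\,(B_{s'}-B_s),\\
Z_s-Z_{s'}+\int_s^{s'}\nabla V(Z_t)\,dt&=\sqrt2\,(\hat B_{t_N-s}-\hat B_{t_N-s'}).
\end{align*}
Adding and subtracting expresses both the increment of $Z$ and the integrated drift through Brownian increments. Each coordinate of the first fraction in $M$ is therefore bounded by normalized Brownian oscillations, which are sub-Gaussian with a universal constant. By Jensen's inequality and \eqref{eq:S}, the exponential of the square of the last term in $M$ has mean at most $4$. Bounding maxima by sums gives $\E e^{M^2/c'}\lesssim Nd$ for a universal $c'$.

For general $\mu$, the law of the path has density $(d\mu/d\pi)(Z_0)$ with respect to the stationary law. By Cauchy--Schwarz, $\log\E e^{M^2/(2c')}\lesssim\ell+\Ren_2(\mu\|\pi)$. Jensen's inequality gives the claim for $\alpha\le1/(2c')$.
\end{proof}

\paragraph{The coupling.}
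We add a drift $v$ to the noise of the algorithm and steer it onto $Z$. Let $(X_0,Z_0)$ be independent of $B$, and fix deterministic gains $\vartheta_n\in[0,1]$. In the rest of Section~\ref{sec:main}, $X_n$ denotes the steered process
\[
W_n=X_{n-1}-h_n\nabla V_{h_n}(X_{n-1}),\qquad X_n=W_n+\int_{I_n}v_s\,ds+\sqrt2\,(B_{t_n}-B_{t_{n-1}}),
\]
while $\mu_N$ remains the output law of the algorithm. With $U_n=W_n-Z_{t_{n-1}}$, the drift is
\[
v_s=-\vartheta_nU_n/h_n\ \text{ on }I_n\text{ for }n<N,\qquad v_s=-U_N/h_N-\nabla V(Z_s)\ \text{ on }I_N .
\]
It is adapted, and
\begin{equation}\label{eq:XZ}
X_n-Z_{t_n}=(1-\vartheta_n)U_n+J_n\quad(n<N),\qquad X_N=Z_{t_N}.
\end{equation}
Put $\omega_n=\|U_n\|/\sqrt{h_n}$, $S=\sum_{n<N}\vartheta_n^2\omega_n^2$, and $\cC=\int_0^{t_N}\|v_s\|^2ds$.

\begin{lemma}\label{lem:cost}
For $r\ge2$, we have $\Ren_r(\mu_N\|\operatorname{law}(Z_{t_N}))\le\frac1r\log\E e^{r^2\cC}$. If $\vartheta_n\ge2\theta$ for all $n\ge N/2$, then $\cC\lesssim S+\theta M^2$.
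\end{lemma}

\begin{proof}
We may assume that $\E e^{r^2\cC}$ is finite. Let $Y=-2^{-1/2}\int_0^{t_N}\ip{v_s}{dB_s}$, whose quadratic variation is $\cC/2$. By Novikov's criterion and Girsanov's theorem, $B_t+2^{-1/2}\int_0^tv_s\,ds$ is a Brownian motion independent of $X_0$ under the measure with density $e^{Y-\cC/4}$. Under that measure $X_N\sim\mu_N$. By Cauchy--Schwarz,
\[
\E e^{rY-r\cC/4}\le\bigl(\E e^{2rY-r^2\cC}\bigr)^{1/2}\bigl(\E e^{r^2\cC}\bigr)^{1/2}\le\bigl(\E e^{r^2\cC}\bigr)^{1/2}.
\]
The first claim follows from data processing, $X_N=Z_{t_N}$ and $2(r-1)\ge r$.

For the second claim we need to bound the contribution of $I_N$. This is the only estimate of this subsection that uses $G$. By \eqref{eq:XZ},
\[
U_{n+1}=(1-\vartheta_n)U_n+J_n-h_{n+1}\bigl(\nabla g_{h_{n+1}}(X_n)+\nabla f(X_n)\bigr).
\]
Here $\|\nabla g_{h_{n+1}}\|\le G$ and $\|J_n\|\le h_n(G+\sigma M)$. Comparing $X_n$ with $Z_s$ for $s\in I_n$ gives $\|\nabla f(X_n)\|\le\sigma M+L(\|U_n\|+\Gamma M\sqrt{h_n})$. So, with $G'=2G+2\sigma+L\Gamma\sqrt{h_1}$ and $k=\lceil N/2\rceil$,
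\[
\|U_{n+1}\|\le(1-2\theta+Lh_n)\|U_n\|+h_nG'M\qquad(k\le n<N).
\]
By \eqref{eq:S}, both $(1-\theta)^{k-1}$ and $(1-\theta)^{N-k}$ are at most $2e^{-\ell/2}\le\Lambda^{-5}$, and $h_1G'^2\lesssim\Lambda^2$. Hence $Lh_k\le\theta/2$ and $h_kG'^2\lesssim\theta^3$. Since $1-\frac32\theta\le(1-\theta)^{3/2}$, we get $\omega_{n+1}\le(1-\theta)\omega_n+2\sqrt{h_k}\,G'M$. Iterating,
\[
\omega_N^2\le\bigl(\theta\omega_k+2\sqrt{h_k}\,G'M/\theta\bigr)^2\lesssim S+\theta M^2 .
\]
Finally, $\cC\le S+2\omega_N^2+4h_N(G^2+\sigma^2M^2)\lesssim S+\theta M^2$.
\end{proof}

It remains to bound $S$. Put $h_0=h_1/(1-\theta)$ and $\delta_n=M\sqrt{h_n}$. Because $\sigma^2h_n\le1$, condition \eqref{eq:delta} holds on $I_n$ for every $z=Z_t$ with $t\in I_n$, every $h\le h_n$, and every $\delta\ge\delta_n$. Moreover $\pm J_n\in\delta_n\cK$. Using \eqref{eq:XZ} and $h_{n+1}=(1-\theta)h_n$, we can apply Lemma~\ref{lem:step} in two ways:
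\begin{align}
(I,z,h)&=(I_1,Z_0,h_1): & u&=X_0-Z_0-J_1, & x&=X_0, & u'&=U_1;\label{eq:use0}\\
(I,z,h)&=(I_n,Z_{t_n},h_{n+1}): & u&=(1-\vartheta_n)U_n+\theta J_n, & x&=X_n, & u'&=U_{n+1}.\label{eq:usen}
\end{align}
Define the relative distance to the shrinking trap by $\rho_n=\dist(U_n,\delta_{n-1}\cK)/(\Gamma\delta_{n-1})$. Then
\begin{equation}\label{eq:omega}
\omega_n\le2(1+\rho_n)\Gamma M .
\end{equation}
If $\vartheta_n\ge2\theta$, then $(1-\vartheta_n)\delta_{n-1}+\theta\delta_n\le\delta_n$. By convexity of $\cK$, the vector $u$ in \eqref{eq:usen} then satisfies
\begin{equation}\label{eq:shrink}
\dist(u,\delta_n\cK)\le(1-\vartheta_n)\rho_n\Gamma\delta_{n-1}\le\frac{1-\vartheta_n}{1-\theta}\,\rho_n\Gamma\delta_n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Take $X_0=Z_0\sim\mu$ and $\vartheta_n=2\theta+3Lh_n\le\frac12$. By \eqref{eq:step1} and \eqref{eq:use0} with $\delta=\delta_0$, we have $\rho_1\le2Lh_1\le1$. By \eqref{eq:step1} and \eqref{eq:shrink},
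\[
\rho_{n+1}\le\frac{(1+Lh_n)(1-\vartheta_n)}{1-\theta}\rho_n+2Lh_n\le(1-2Lh_n)\rho_n+2Lh_n .
\]
Thus $\rho_n\le1$ for all $n$. Since $\sum_nh_n^2\le h_1T=\theta T^2$, \eqref{eq:omega} gives
\[
S\lesssim\Gamma^2M^2\sum_n\vartheta_n^2\lesssim\Gamma^2M^2(N\theta^2+\theta L^2T^2)=\mathcal EM^2 .
\]
Hence $\cC\lesssim\mathcal EM^2$, and Lemmas~\ref{lem:M} and~\ref{lem:cost} finish the proof.
\end{proof}

The proof shows why every scale costs the same. Reducing $\lambda$ by a constant factor takes $1/\theta$ updates. In each of them the error is pulled in by a fraction of order $\theta$ of its size $\Gamma\sqrt\lambda$, against noise of variance $2\lambda$. Up to logarithms the cost of a scale is $\theta\Gamma^2$, whatever the value of $\lambda$.

\subsection{Convergence analysis of the algorithm}\label{sec:conv}

We first remove the smoothness assumption on $g$. Let $g^\eta$ be the convolution of $g$ with a smooth probability density supported in the ball of radius $\eta$, where $e^{2G\eta}\le2$. Then $g^\eta$ is convex, $G$-Lipschitz, $\cA$-aligned and $C^2$ with bounded Hessian, and $|g^\eta-g|\le G\eta$. The corresponding target satisfies $e^{-2G\eta}\le d\pi^\eta/d\pi\le e^{2G\eta}$. So expectations of nonnegative functions at most double, and by the Holley--Stroock principle so does the LSI constant. Strong convexity of the proximal problem gives $\|\prox_{hg^\eta}-\prox_{hg}\|\le\sqrt{2hG\eta}$ pointwise, so the output law of a sweep converges weakly as $\eta\to0$. By lower semicontinuity, it suffices to prove the bound of Theorem~\ref{thm:sc} and \eqref{eq:sweep} for $g^\eta$ and $\pi^\eta$, with the parameters chosen for $g$.

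\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Write $V_*=V(x_*)$. For $\alpha\in(0,1)$, convexity gives $(1-\alpha)(V(x)-V_*)\ge V(x_*+(1-\alpha)(x-x_*))-V_*$. A change of variables then yields the standard bound $\E_\pi e^{\alpha(V-V_*)}\le(1-\alpha)^{-d}$. Since $-\nabla f(x_*)\in\partial g(x_*)$, we have
\[
\|\nabla f(x)-\nabla f(x_*)\|^2\le2L(V(x)-V_*),\qquad m\|x-x_*\|^2\le2(V(x)-V_*).
\]
With $\alpha=1/(4d)$ and $\sigma^2=16(b^2+Ld)$, it follows that
\begin{equation}\label{eq:moments}
\E_{\pi^\eta}e^{\|\nabla f\|^2/\sigma^2}\le4,\qquad\E_{\pi^\eta}e^{m\|x-x_*\|^2/(8d)}\le4 .
\end{equation}
The conditions on $\theta$ and $h_1$ in \eqref{eq:S} hold for large $c_1$. Since $b\le G$, the number $\Lambda$ is bounded by a fixed polynomial in $c_1$, $\ell$ and the argument of the logarithm defining $\ell$. So the last condition holds for large $c_2$.

Take $X_0=x_0$ and $Z_0\sim\pi^\eta$, so that $Z_{t_N}\sim\pi^\eta$. Put $n_0=1/\theta$, and choose $\vartheta_n=0$ for $n<n_0$ and $\vartheta_n=2\theta$ for $n\ge n_0$.

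\emph{The updates before $n_0$.} For $n\le n_0$ we have $h_n\ge h_1/3$, and hence $mh_n\ge\theta$. Let $D_n=\dist(U_n,\delta_1\cK)$. By \eqref{eq:step2} and \eqref{eq:use0}, $D_1^2\le\|x_0-Z_0\|^2+\Gamma^2\delta_1^2$. For $n<n_0$ and $h=h_{n+1}$, \eqref{eq:step2} and \eqref{eq:usen} with $\delta=\delta_1$ give
\[
D_{n+1}^2\le(1-hm)(D_n+hm\Gamma\delta_1)^2+4hL\Gamma^2\delta_1^2\le\bigl(1-\tfrac{hm}2\bigr)D_n^2+6hL\Gamma^2\delta_1^2 .
\]
Since $t_{n_0}-h_1\ge T/2$, we obtain $D_{n_0}^2\le e^{-\ell/4}\|x_0-Z_0\|^2+12\kappa\Gamma^2\delta_1^2$. Therefore
\[
\rho_{n_0}^2\Gamma^2M^2\le\|U_{n_0}\|^2/h_{n_0-1}\lesssim\kappa\Gamma^2M^2+e^{-\ell/4}\|x_0-Z_0\|^2/h_1 .
\]

\emph{The updates after $n_0$.} By \eqref{eq:step2} and \eqref{eq:shrink}, $\rho_{n+1}^2\le(1-\theta)\rho_n^2+4Lh_{n+1}$. Summing gives $\theta\sum_{n=n_0}^{N-1}\rho_n^2\le\rho_{n_0}^2+4\kappa\ell$. Using \eqref{eq:omega}, Lemma~\ref{lem:cost} and $\theta/h_1=1/T\le m$, we conclude that
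\[
\cC\lesssim\theta\kappa\ell\,\Gamma^2M^2+e^{-\ell/4}m\|x_0-Z_0\|^2 .
\]
Now $q^2\theta\kappa\ell\Gamma^2\le\epsilon/(c_1\ell)$. For large $c_1$ and $c_2$, Cauchy--Schwarz, Lemma~\ref{lem:M}, \eqref{eq:moments} and Jensen's inequality give
\[
\log\E e^{q^2\cC}\lesssim\frac\epsilon{c_1}+q^2e^{-\ell/4}\bigl(d+m\|x_0-x_*\|^2\bigr).
\]
The left side is thus at most $\epsilon$, and Lemma~\ref{lem:cost} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lsi}]
As above, \eqref{eq:S} holds for $\pi^\eta$. Also $\mathcal E\le\epsilon/(c_1q^2\ell)$. For large $c_1$, Theorem~\ref{thm:track} with $r=2q$, applied to $g^\eta$, gives
\[
\tfrac32\Ren_{2q}(\mu Q\|\mu P_{t_N})\le\tfrac\epsilon4+\tfrac14\Ren_2(\mu\|\pi^\eta).
\]
Following \citet{XZZ}, we let hypercontractivity pay for the order lost in \eqref{eq:tri}. Since $t_N\ge T/2$, inequality \eqref{eq:hyper} applies with $C=2\CL$, and \eqref{eq:sweep} follows. After $k\ge1$ sweeps, the error is at most $2^{-k}\Ren_2(\mu_0\|\pi)+\epsilon/2$.

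For the last assertion, the function $\|\nabla f\|$ is $L$-Lipschitz, so Gaussian concentration under the LSI allows $\sigma\lesssim\E_\pi\|\nabla f\|+L\sqrt{\CL}$. The Poincar\'e inequality gives $\E_\pi\|\nabla f\|\le b+L\sqrt{\CL d}$.
\end{proof}

\subsection{Verifying the assumptions: examples of traps}

Let $\cA_{\rm sep}=\{e_1,\dots,e_d\}$ and $\cA_{\rm pair}=\cA_{\rm sep}\cup\{e_i\pm e_j:i<j\}$. For a general $\cA$, a \emph{flat} is the orthogonal complement of a subset of $\cA$, and $\Pi_E$ denotes the orthogonal projection onto a flat $E$.

\begin{proposition}\label{prop:traps}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $\cA_{\rm sep}$ one can take $\Gamma^2=d$.
\item For $\cA_{\rm pair}$ one can take $\Gamma^2=d(4d^2-1)/3$.
\item For any finite nonempty $\cA$ one can take $\Gamma=2\sqrt d\,(1+1/s)^{d-1}$, where $s$ is the smallest nonzero value of $\|\Pi_Ea\|/\|a\|$ over flats $E$ and $a\in\cA$.
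\end{enumerate}
If $\cA$ splits over disjoint blocks of coordinates, the values of $\Gamma^2$ for the blocks add.
\end{proposition}

\begin{proof}
For (i), take $\cK=[-1,1]^d$. The last assertion holds because a product of traps is a trap.

For (ii), let $\cK$ be the convex hull of all signed permutations of $(1,3,\dots,2d-1)$. It has the stated radius, and averaging over permutations shows that it contains $[-d,d]^d$. If $\nu$ is an outer normal at $p$, then $p$ is a convex combination of vertices $p'$ that maximize $\ip\nu\cdot$. Let $a\in\pm\cA_{\rm pair}$ satisfy $\ip a\nu>0$. The reflection $p'-2\ip a{p'}a/\|a\|^2$ is again a vertex, so maximality forces $\ip a{p'}\ge0$. Every vertex satisfies $|p'_i|\ge1$ and $|p'_i\pm p'_j|\ge2$ for $i\ne j$. Hence $\ip a{p'}\ge\|a\|_1$, and the same holds for $p$.

Part (iii) is a variant of the constructions known for the Skorokhod problem \citep{DI,KV,ZL}. A proof is given in Appendix~\ref{app:trap}.
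\end{proof}

\paragraph{Separable penalties.}
The weighted lasso, and more generally any Lipschitz sum $\sum_ig_i(x_i)$ of convex functions, has complexity $\widetilde O(\kappa d/\epsilon)$. The weights may span many orders of magnitude.

\paragraph{Total variation and other pairwise penalties.}
Part (ii) covers $\sum_i\gamma_i|x_i|+\sum_{i<j}\gamma_{ij}|x_i-x_j|$ with arbitrary nonnegative weights. This includes the fused lasso and anisotropic total variation on any graph. It also covers exact penalties $\gamma(x_i-x_j)_+$ for order constraints, sorted $\ell_1$ norms, and Lov\'asz extensions of submodular functions, since their kinks lie in hyperplanes $x_i=0$ or $x_i=\pm x_j$. In all these cases the complexity is $\widetilde O(\kappa d^3/\epsilon)$.

\paragraph{Generalized lasso and hinge loss.}
For $\sum_j\gamma_j|\ip{a_j}x|$ or $\sum_j\gamma_j(1-\ip{a_j}x)_+$, part (iii) gives a complexity that is polylogarithmic in the weights $\gamma_j$ for each fixed design $(a_j)$. In this generality our bound on $\Gamma$ is exponential in $d$.

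\section{Comparison with Other Schedules}\label{sec:lower}

This section gives three lower bounds for the recursion \eqref{eq:scheme}. The schedules are deterministic and may be tuned to the target. In every example $m=1$, $x_*=0$ and $b=0$, and the chain starts at $X_0=0$. We use the weights
\[
w_n=\prod_{j=n+1}^N(1-h_j),\qquad\text{which satisfy}\quad\sum_{n=1}^Nw_nh_n\le1 .
\]

\subsection{Comparison with fixed-$\lambda$ MYULA}

\begin{theorem}\label{thm:fixed}
There are universal constants $c,\epsilon_0,G_0>0$ and a $1$-strongly convex function $f$ on $\R^2$ with $3$-Lipschitz gradient for which the following holds. Let $g(x,y)=G|y|$ with $G\ge G_0$. Run \eqref{eq:scheme} with any fixed $\lambda_n\equiv\lambda>0$ and any step sizes $h_n\in(0,\frac14]$. If $\|\mu_N-\pi\|_{\rm TV}\le\epsilon_0$, then
\[
N\ge cG .
\]
If moreover $h_n\le2\lambda$ for all $n$, then $N\ge cG^2$.
\end{theorem}

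The proof is in Appendix~\ref{app:fixed}. On the same target and at the same accuracy, Theorem~\ref{thm:sc} and Pinsker's inequality give $N=O(\log^3G)$. The restriction $h_n\le2\lambda$ is the usual stability condition for a gradient step on $g_\lambda$. The first bound does not assume it, so the gain cannot be obtained by varying the step size alone.

\subsection{Optimality of the rates}

\begin{theorem}\label{thm:sharp}
There is a universal $c>0$ with the following property. Let $d,\kappa\ge1/c$, $0<\epsilon\le c$ and $j\in\{1,3\}$. There are a quadratic $f$ with $m=1$ and $L=\kappa$, and a penalty $g$ with $G^2\lesssim\kappa d^4/\epsilon$, such that every schedule with $\lambda_n=h_n$ and $\frac1{4\kappa}\ge h_1\ge\dots\ge h_N>0$ satisfies
\[
\mathrm{KL}(\mu_N\|\pi)\le\epsilon\quad\Longrightarrow\quad N\ge c\,\frac{\kappa d^j}{\epsilon}.
\]
The penalty is $\cA_{\rm sep}$-aligned if $j=1$ and $\cA_{\rm pair}$-aligned if $j=3$.
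\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Up to a linear term, the two penalties are the lasso and total variation on a path. The schedule of Theorem~\ref{thm:sc} belongs to the class considered here. Within this class, the worst-case complexities are therefore $\widetilde\Theta(\kappa d/\epsilon)$ and $\widetilde\Theta(\kappa d^3/\epsilon)$, in KL divergence and in R\'enyi divergence of every fixed order $q>1$.

\subsection{A target that defeats every stable schedule}

One might hope for a bound polylogarithmic in $G$ that holds uniformly over all convex penalties in a given dimension. The next result rules this out.

\begin{theorem}\label{thm:nogo}
On $\R^3$, let $f(x,y,z)=\frac12(x^2+y^2+z^2)$ and
\[
g(x,y,z)=\tfrac12|x+Gy|+\tfrac12|x-Gy|+|z| .
\]
There are universal $c,\epsilon_0,G_0>0$ such that, for $G\ge G_0$, every schedule with $h_n\le\min\{\lambda_n,\frac14\}$ and $\|\mu_N-\pi\|_{\rm TV}\le\epsilon_0$ has $N\ge cG^2$.
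\end{theorem}

Proposition~\ref{prop:traps}(iii), applied to the block $(x,y)$, gives $\Gamma\lesssim G$ for this penalty. So the factor $\Gamma^2$ in Theorem~\ref{thm:sc} is attained even when non-monotone schedules are allowed.

\begin{proof}
The first two terms of $g$ sum to $\max\{|x|,G|y|\}$, which is the support function of $\{(p,r):|p|+|r|/G\le1\}$. Let $(p_n,r_n)$ be the projection of $(x_{n-1},y_{n-1})/\lambda_n$ onto this set. Write $[t]_a$ for $t$ clipped to $[-a,a]$. Optimizing over one coordinate with the other fixed shows that
\[
p_n=[x_{n-1}/\lambda_n]_{1-|r_n|/G},\qquad r_n=[y_{n-1}/\lambda_n]_{G(1-|p_n|)} .
\]
Thus $r_n$ has the sign of $y_{n-1}$, and $k_n:=h_n|r_n|\le|y_{n-1}|$. Since $h_n\le\frac14$,
\[
\E y_n^2=\E\bigl((1-h_n)|y_{n-1}|-k_n\bigr)^2+2h_n\le(1-h_n)^2\E y_{n-1}^2-\tfrac12\E k_n^2+2h_n .
\]
Unrolling gives $\sum_nw_n^2\E k_n^2\le4$.

Let $\tilde x_n$ follow the recursion of $z_n$, driven by the noise of $x_n$. Then $\tilde x_N$ has the law of $z_N$. The map $t\mapsto(1-h_n)t-h_n[t/\lambda_n]_1$ is $(1-h_n)$-Lipschitz, and $|p_n-[x_{n-1}/\lambda_n]_1|\le|r_n|/G$. Therefore
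\begin{equation}\label{eq:blind}
\E|x_N-\tilde x_N|\le\frac1G\sum_nw_n\E k_n\le\frac{2\sqrt N}G .
\end{equation}

Under $\pi$, the coordinate $z$ has density proportional to $e^{-z^2/2-|z|}$. The coordinate $x$ has density proportional to
\[
e^{-x^2/2}\int e^{-\max\{|x|,|t|\}-t^2/(2G^2)}\,dt,
\]
which increases to $2(1+|x|)e^{-x^2/2-|x|}$ as $G\to\infty$. Let $\chi(t)=\min\{|t|,1\}$. Reweighting by $1+|x|$ strictly increases the mean of $\chi$. So $\E_\pi\chi(x)-\E_\pi\chi(z)\ge\Delta$ for a universal $\Delta>0$ and all large $G$. With $\epsilon_0=\Delta/4$, \eqref{eq:blind} gives $2\sqrt N/G\ge\Delta/2$.
\end{proof}

The factor $1+|x|$ is the width of the narrow direction. It is the entropic effect described in the introduction, and \eqref{eq:blind} says that the algorithm cannot feel it in $o(G^2)$ updates.

\section{Conclusion}

Moving the Moreau envelope can be exponentially faster than any fixed envelope. For penalties that bend in finitely many directions, the strength of the penalty enters the complexity only through logarithms, and the geometry of the directions takes its place. Three questions remain open. First, curved penalties such as the group lasso, isotropic total variation and the nuclear norm are not aligned, so our upper bounds do not cover them. Second, we do not know whether the complexity is polynomial in a standard condition number of a general design. Third, Theorem~\ref{thm:sharp} does not exclude better rates for non-monotone schedules or for $h_n\ne\lambda_n$.

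\begin{thebibliography}{99}
\small

\bibitem[Altschuler and Chewi(2024)]{AC}
J.~M. Altschuler and S.~Chewi. Shifted composition III: Local error framework for KL divergence. arXiv:2412.17997, 2024.

\bibitem[Arnaudon et~al.(2006)]{ATW}
M.~Arnaudon, A.~Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.}, 130, 2006.

\bibitem[Bakry et~al.(2014)]{BGL}
D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Chewi et~al.(2025)]{CELSZ}
S.~Chewi, M.~A. Erdogdu, M.~Li, R.~Shen, and M.~S. Zhang. Analysis of Langevin Monte Carlo from Poincar\'e to log-Sobolev. \emph{Found. Comput. Math.}, 25:1345--1395, 2025.

\bibitem[Dupuis and Ishii(1991)]{DI}
P.~Dupuis and H.~Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. \emph{Stochastics Stochastics Rep.}, 35, 1991.

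\bibitem[Durmus et~al.(2018)]{DMP}
A.~Durmus, \'E.~Moulines, and M.~Pereyra. Efficient Bayesian computation by proximal Markov chain Monte Carlo: When Langevin meets Moreau. \emph{SIAM J. Imaging Sci.}, 11, 2018.

\bibitem[Durmus et~al.(2019)]{DMM}
A.~Durmus, S.~Majewski, and B.~Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{J. Mach. Learn. Res.}, 20(73), 2019.

\bibitem[Fan et~al.(2023)]{FYC}
J.~Fan, B.~Yuan, and Y.~Chen. Improved dimension dependence of a proximal algorithm for sampling. In \emph{COLT}, 2023.

\bibitem[Fixman(1974)]{Fixman}
M.~Fixman. Classical statistical mechanics of constraints: A theorem and application to polymers. \emph{Proc. Natl. Acad. Sci. USA}, 71, 1974.

\bibitem[Habring et~al.(2025)]{DAZ}
A.~Habring, A.~Falk, M.~Zach, and T.~Pock. Diffusion at absolute zero: Langevin sampling using successive Moreau envelopes. arXiv:2503.22258, 2025.

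\bibitem[Habring and Zach(2026)]{HZ}
A.~Habring and M.~Zach. Forward-KL convergence of time-inhomogeneous Langevin diffusions. arXiv:2601.22349, 2026.

\bibitem[Krej\v{c}\'{\i} and Vladimirov(2001)]{KV}
P.~Krej\v{c}\'{\i} and A.~Vladimirov. Lipschitz continuity of polyhedral Skorokhod maps. \emph{Z. Anal. Anwend.}, 20, 2001.

\bibitem[Lee et~al.(2021)]{LST}
Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. In \emph{COLT}, 2021.

\bibitem[Liu and Chewi(2026)]{LC}
L.~Liu and S.~Chewi. A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461, 2026.

\bibitem[Lov\'asz and Vempala(2007)]{LV}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.

\bibitem[Lyons and Zheng(1988)]{LZ}
T.~J. Lyons and W.~Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 157--158, 1988.

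\bibitem[Perbost et~al.(2026)]{PBM}
A.~Perbost, F.~Bach, and P.~Marion. Diffusion removes Langevin's conditioning dependence: A sharp Gaussian analysis. arXiv:2610.12052, 2026.

\bibitem[Salim and Richt\'arik(2020)]{SR}
A.~Salim and P.~Richt\'arik. Primal dual interpretation of the proximal stochastic gradient Langevin algorithm. In \emph{NeurIPS}, 2020.

\bibitem[van Erven and Harremo\"es(2014)]{EH}
T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory}, 60, 2014.

\bibitem[Vempala and Wibisono(2019)]{VW}
S.~Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. In \emph{NeurIPS}, 2019.

\bibitem[Xin et~al.(2026)]{XZZ}
Y.~Xin, J.~Zhan, and Z.~Zhang. R\'enyi tracking bounds for Langevin dynamics with moving targets. arXiv:2609.17577, 2026.

\bibitem[Xin and Zhang(2026a)]{XZa}
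Y.~Xin and Z.~Zhang. Active-trace complexity bounds for Moreau--Yosida unadjusted Langevin sampling. arXiv:2608.13467, 2026.

\bibitem[Xin and Zhang(2026b)]{XZb}
Y.~Xin and Z.~Zhang. Poisson-corrector complexity bounds for Moreau--Yosida unadjusted Langevin sampling. arXiv:2609.12594, 2026.

\bibitem[Xin and Zhang(2026c)]{XZc}
Y.~Xin and Z.~Zhang. Near-linear accuracy bounds for Moreau--Yosida unadjusted Langevin sampling. arXiv:2609.40193, 2026.

\bibitem[Zheng and Lamperski(2022)]{ZL}
Y.~Zheng and A.~Lamperski. Constrained Langevin algorithms with L-mixing external random variables. arXiv:2205.14192, 2022.

\end{thebibliography}

\appendix

\section{Technical appendices}

\subsection{Proof of Proposition~\ref{prop:traps}(iii)}\label{app:trap}

Normalize $\|a\|=1$ for all $a\in\cA$, so that $\|a\|_1\le\sqrt d$. Define
\[
y_d=0,\qquad y_{d-1}=\sqrt d,\qquad y_{k-1}=y_k+(y_k+\sqrt d)/s\quad(1\le k\le d-1).
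\]
Then $y_0\le2\sqrt d(1+1/s)^{d-1}$. Let
\[
\cK=\bigl\{p:\ \|\Pi_Ep\|^2\le y_0^2-y_{\dim E}^2\ \text{ for every flat }E\bigr\}.
\]
The constraint for $E=\R^d$ shows that the radius is at most $y_0$. The constraint for $E=\{0\}$, if present, is vacuous. Since $y_0-y_1\ge\sqrt d$, the set $\cK$ contains the ball of radius $\sqrt d$, and hence the cube.

An outer normal $\nu$ at $p$ is a nonnegative combination of the vectors $\Pi_Ep$, over the nonzero flats whose constraints are active at $p$. Suppose that $\ip a\nu>0$ with $a\in\pm\cA$. Then $\ip{\Pi_Ea}p>0$ for one such flat $E$, of dimension $k$ say. The subspace $E'=E\cap a^\perp$ is a flat of dimension $k-1$, and its orthogonal complement in $E$ is spanned by $\Pi_Ea$. Therefore
\[
\ip{\Pi_Ea}p=\|\Pi_Ea\|\sqrt{\|\Pi_Ep\|^2-\|\Pi_{E'}p\|^2}\ge\|\Pi_Ea\|\,(y_{k-1}-y_k)\ge y_k+\sqrt d .
\]
For $k=d$, the last step uses $\|\Pi_Ea\|=1$. Finally, $\|p-\Pi_Ep\|^2=\|p\|^2-\|\Pi_Ep\|^2\le y_k^2$. So $\ip ap\ge\sqrt d\ge\|a\|_1$. \qed

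\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Let $H(t)=\int_0^t\min\{1,u_+\}\,du$. For a large constant $R$, define
\[
\psi(x,y)=H(y-x-R)+H(-y-x-R),\qquad f=\tfrac12(x^2+y^2)+\psi .
\]
Then $I\preceq\nabla^2f\preceq3I$ almost everywhere, $|\partial_y\psi|\le1$ and $y\,\partial_y\psi\ge0$. The force $F=-\partial_x\psi$ takes values in $[0,2]$. It vanishes when $|x|+|y|\le R$, and it is at least $1$ when $|y|>2R$ and $x\le R-1$.

Suppose that $\|\mu_N-\pi\|_{\rm TV}\le\epsilon_0\le\frac1{10}$. We write $o(1)$ for quantities that tend to zero as $\epsilon_0\to0$ and $R,G\to\infty$, uniformly over schedules.

\emph{Step 1: the slow coordinate.}
Unrolling the recursion gives $x_n=\xi_n+A_n$, where $\xi_n$ is a centered Gaussian of variance at most $2$ and $A_n\in[0,2]$. At the final time,
\[
A_N=\sum_nw_nh_nF(X_{n-1}),\qquad\E\xi_N^2\le2\sum_nw_nh_n .
\]
Since $V$ is $1$-strongly convex and minimized at $0$, the fourth moments of $\pi$ are universally bounded. Integration by parts gives $\E_\pi x=\E_\pi F=o(1)$ and $\E_\pi x^2=1+\E_\pi[xF]=1+o(1)$. The fourth moment of $x_N$ is also bounded, so its first two moments agree with these up to $O(\sqrt{\epsilon_0})$. Using $\E A_N^2\le2\E A_N$, we get $\E\xi_N^2=1+o(1)$. We may thus assume that
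\begin{equation}\label{eq:slow}
\E A_N=o(1),\qquad\sum_nw_nh_n\ge\tfrac25 .
\end{equation}
It follows that
\begin{equation}\label{eq:far}
\sum_nw_nh_n\PP(|y_{n-1}|>2R)\le\E A_N+\max_n\PP(x_n>R-1)=o(1).
\end{equation}

\emph{Step 2: the envelope must be fine.}
Let $\tau=\min\{\frac1{20},\frac{\lambda}{2(1+\lambda)}\}$ and $t_n=h_1+\dots+h_n$. We claim that
\begin{equation}\label{eq:anti}
\PP(|y_n|\le a)\le\frac{2a}{\sqrt\tau}+\frac15\qquad\text{whenever }t_n>\tau\text{ and }a>0 .
\end{equation}
Let $k$ be the largest index with $h_k+\dots+h_n>\tau$, and condition on $X_{k-1}$. Delete the drift $\partial_y\psi$ from updates $k,\dots,n$. The KL divergence between the original and modified trajectories is at most $\frac14(\tau+\frac14)\le\frac3{40}$, so their total variation distance is less than $\frac15$.

In the modified chain, the drift map $y\mapsto y-h_j(y+g_\lambda'(y))$ has slopes at least $1-h_j(1+\lambda)/\lambda$. The product of these lower bounds over $k<j\le n$ is at least $\frac12$, because $h_{k+1}+\dots+h_n\le\tau$. Shift the standard Gaussian variables of updates $k,\dots,n$ by $t>0$ times the unit vector proportional to $(\sqrt{h_j})_j$. This increases $y_n$ by at least $\frac t2\sqrt{2\tau}$. Conditioning on the orthogonal Gaussian components shows that the modified $y_n$ has density at most $\tau^{-1/2}$. This proves \eqref{eq:anti}.

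Integration by parts gives $G\,\E_\pi|y|\le\E_\pi[y\,\partial_yV]=1$. Hence $\PP(|y_N|\le10/G)\ge\frac45$, and \eqref{eq:anti} yields $\tau\lesssim G^{-2}$. For large $G$, this means $\lambda/4\le\tau$ and $\lambda\lesssim G^{-2}$. If $h_n\le2\lambda$ for all $n$, then \eqref{eq:slow} gives $N\gtrsim G^2$.

\emph{Step 3: large steps throw the stiff coordinate far away.}
Let $p_n=|g_\lambda'(y_{n-1})|=\min\{G,|y_{n-1}|/\lambda\}$. Taking $a=\sqrt\tau/10$ in \eqref{eq:anti} shows that $\E p_n\gtrsim G$ whenever $t_{n-1}>\tau$. The remaining updates have total length at most $\tau+\frac14\le\frac3{10}$. By \eqref{eq:slow}, the random variable
\[
\Sigma=\frac1G\sum_nw_nh_np_n\in[0,1]
\]
therefore has mean at least a universal $c_*>0$, which does not depend on $R$ or $\epsilon_0$.

Let $e_n=1+|\zeta_{n,2}|$. The recursion gives $|y_n|\ge\bigl|(1-h_n)|y_{n-1}|-h_np_n\bigr|-e_n$. Treating the cases $|y_{n-1}|>2R$ and $|y_{n-1}|\le2R$ separately, we obtain
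\[
|y_n|\ge(1-h_n)|y_{n-1}|+h_np_n-2Gh_n\mathbf 1\{|y_{n-1}|>2R\}-4R-e_n .
\]
Unrolling, and using $\Sigma\le1$,
\[
\Sigma\le\min\Bigl\{1,\frac{|y_N|}G\Bigr\}+2\sum_nw_nh_n\mathbf 1\{|y_{n-1}|>2R\}+\frac1G\sum_n(4R+e_n).
\]
The first term has mean at most $\epsilon_0+G^{-2}$, and the second has mean $o(1)$ by \eqref{eq:far}. Thus $c_*\le o(1)+(4R+2)N/G$. Fixing $\epsilon_0$, $R$ and $G_0$ so that the $o(1)$ term is at most $c_*/2$ gives $N\ge cG$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

In the example, an asymmetric penalty gives the stiff coordinates a small nonzero mean, and $f$ amplifies that mean in one slow coordinate. We show that the algorithm needs many updates to build it up.

Let $k=d-1$ and write $x=(y,z)\in\R^k\times\R$. For $j=1$, let $D=I_k$. For $j=3$, let $(Dy)_i=y_i-y_{i-1}$ with $y_0=0$. Put
\[
s(x)=k^{-1/2}\sum_iy_i,\qquad\beta=\sqrt{\kappa-2},\qquad\rho=k^{j/2},\qquad\eta=64\sqrt\epsilon,\qquad\gamma=\beta\rho/\eta .
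\]
With $\phi(t)=\max\{t,-2t\}$, define
\[
f(x)=\tfrac12\|x\|^2+\tfrac12(z-\beta s(x))^2=\tfrac12\ip x{Ax},\qquad g(x)=\gamma\sum_{i=1}^k\phi((Dy)_i).
\]
Then $I\preceq A\preceq\kappa I$, $\operatorname{tr}A\le d+\kappa$ and $G\le4\gamma\sqrt k$. We have $s=\sum_i\alpha_i(Dy)_i$, where $\alpha_i=k^{-1/2}$ for $j=1$ and $\alpha_i=(k-i+1)k^{-1/2}$ for $j=3$. In both cases $0\le\alpha_i\le\rho/k$, $\sum_i\alpha_i\ge\rho/2$ and $\|D^{-1}\|_{\rm op}\le\rho/\sqrt k$. In particular,
\begin{equation}\label{eq:sg}
\beta|s(x)|\le\frac\eta k\,g(x).
\end{equation}

\emph{Step 1: the mean of the target.}
Let $\pi'\propto e^{-g}$ on $\R^k$. Under $\pi'$, the variables $\gamma(Dy)_i$ are independent with density proportional to $e^{-\phi}$ and mean $\frac12$. Hence $\E_{\pi'}[\beta s]\ge\eta/4$ and $\E_{\pi'}\|\beta y\|^4\lesssim\eta^4$. The $y$-marginal of $\pi$ is proportional to $e^{-\Phi}\pi'$, where $0\le\Phi=\frac12\|y\|^2+\frac14\beta^2s^2\le\|\beta y\|^2$. For small $\eta$,
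\[
\E_{\pi'}[\beta s\,e^{-\Phi}]\ge\frac\eta4-\E_{\pi'}\|\beta y\|^3\ge\frac\eta8 .
\]
Since $\E_{\pi'}e^{-\Phi}\le1$ and $\E_\pi[z\mid y]=\beta s/2$, we get $\E_\pi z\ge\eta/16$. Talagrand's inequality for the $1$-strongly log-concave measure $\pi$ \citep{BGL} gives $W_2(\mu_N,\pi)\le\sqrt{2\epsilon}\le\eta/32$. Thus $\E z_N\ge\eta/32$.

\emph{Step 2: the mean of the algorithm.}
Write $Y_n=\prox_{h_ng}(X_{n-1})$ and $W_n=Y_n-h_nAX_{n-1}$, so that $X_n=W_n+\sqrt{2h_n}\zeta_n$. The means $\bar z_n=\E z_n$ and $\bar s_n=\E s(X_n)$ satisfy
\[
\bar z_n=(1-2h_n)\bar z_{n-1}+h_n\beta\bar s_{n-1},\qquad
\bar s_n=\E s(Y_n)-h_n(1+\beta^2)\bar s_{n-1}+h_n\beta\bar z_{n-1}.
\]
Let $\Psi_n=|\bar z_n|+2\beta h_{n+1}|\bar s_n|$, with $h_{N+1}=h_N$. Using $h_{n+1}\le h_n\le1/(4\kappa)$ and \eqref{eq:sg},
\begin{align*}
\Psi_n&\le(1-2h_n+2\beta^2h_n^2)|\bar z_{n-1}|+\beta h_n(1+2\kappa h_n)|\bar s_{n-1}|+\frac{2\eta}kh_n\E g(Y_n)\\
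&\le(1-h_n)\Psi_{n-1}+\frac{2\eta}kh_n\E g(Y_n).
\end{align*}
Since $\Psi_0=0$ and $\Psi_N\ge\eta/32$, it follows that
\begin{equation}\label{eq:need}
\sum_nw_nh_n\E g(Y_n)\ge\frac k{64}.
\end{equation}

\emph{Step 3: a coarse proximal step absorbs most of the noise.}
For a standard Gaussian $\xi\in\R^k$ and every $t>0$, we claim that
\begin{equation}\label{eq:absorb}
\E\dist\bigl(\xi,\,tD^\top[-1,1]^k\bigr)^2\lesssim k/t .
\end{equation}
This is clear for $t\le1$. For $j=1$ it follows from $(|\xi_i|-t)_+^2\le|\xi_i|^3/t$. For $j=3$ and $t>1$, define $u_{k+1}=0$ and $u_i=(1-1/t)u_{i+1}+\xi_i$. Each $u_i$ is a centered Gaussian of variance at most $t$, and $\xi_i=(D^\top u)_i+u_{i+1}/t$. Let $\tilde u$ be $u$ clipped to $[-t,t]^k$. Since $\|D\|_{\rm op}\le2$,
\[
\E\|\xi-D^\top\tilde u\|^2\le\frac2{t^2}\sum_i\E u_i^2+\frac8{t^4}\sum_i\E u_i^6\lesssim\frac kt .
\]

\emph{Step 4: an energy bound.}
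The set $K_0=\gamma D^\top[-1,1]^k\times\{0\}$ is symmetric, and $\ip ax\le g(x)$ for all $a\in K_0$. Fix $1\le n<N$ and write $h=h_{n+1}$ and $Y=Y_{n+1}$. Let $a_n$ be the projection of $\sqrt{2h}\,\zeta_n$ onto $\frac h2K_0$, and let $r_n=\sqrt{2h_n}\zeta_n-a_n$. As an odd function of $\zeta_n$, the vector $r_n$ is centered and independent of $W_n$. By \eqref{eq:absorb} with $t=\gamma\sqrt{h/8}$, and since $(\sqrt{h_n}-\sqrt h)^2\le h_n-h$,
\begin{equation}\label{eq:resid}
\E\|r_n\|^2\lesssim d(h_n-h_{n+1})+h_{n+1}+k\sqrt{h_{n+1}}/\gamma .
\end{equation}
Put $\nu=W_n+r_n=X_n-a_n$. We have $X_n-Y\in h\,\partial g(Y)$, and $g$ is positively homogeneous. Hence
\[
\ip Y{\nu-Y}=hg(Y)-\ip Y{a_n}\ge\tfrac h2g(Y),\qquad\text{so}\qquad\|Y\|^2+\|\nu-Y\|^2\le\|\nu\|^2-hg(Y).
\]
Inequality \eqref{eq:algebra} holds for arbitrary vectors $\nu^+,\nu,e$. With $\nu^+=Y$ and $e=a_n$, it gives
\[
\|W_{n+1}\|^2\le(1-h)\|\nu\|^2-hg(Y)+h\ip{a_n}{Aa_n}.
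\]
Moreover, $\E\|\nu\|^2=\E\|W_n\|^2+\E\|r_n\|^2$ and $\E\ip{a_n}{Aa_n}\le4h_n\operatorname{tr}A+2\kappa\E\|r_n\|^2$. Therefore
\[
\E\|W_{n+1}\|^2\le(1-h_{n+1})\E\|W_n\|^2-h_{n+1}\E g(Y_{n+1})+2\E\|r_n\|^2+h_{n+1}\Bigl(1+\frac d\kappa\Bigr).
\]
Unroll this from $W_1=Y_1=0$, and use \eqref{eq:resid} and $\sum_nw_n\sqrt{h_n}\le\sqrt N$. The result is
\[
\sum_nw_nh_n\E g(Y_n)\lesssim1+\frac d\kappa+\frac{k\sqrt N}\gamma .
\]
For large $d$ and $\kappa$, comparison with \eqref{eq:need} forces
\[
N\gtrsim\gamma^2=\frac{\beta^2\rho^2}{\eta^2}\gtrsim\frac{\kappa d^j}\epsilon ,
\]
which is the claim. \qed

\end{document}
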